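\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dFM}{\mathrm{dist}_{F.M.}}
\newcommand{\dW}{\mathrm{dist}_{W}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Bb}{B^{br}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{The worst-case rate of convergence of conditioned random walks\\
with bounded lattice steps towards the Brownian bridge}
\author{Claude}
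\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random walk conditioned to be at zero at time $n$, whose steps are
centered, have variance one, are bounded by $K$ and lie on a lattice of span at
least $h$. For $K\ge2$, $h\le K/2$ and $n\ge K^2$, we prove that the largest
possible Fortet--Mourier distance between the rescaled walk and the Brownian
bridge is, up to absolute constants,
\[
\min\Big\{1,\ \frac{K}{\sqrt n}\log\Big(2+\frac n{K^2}\Big)+\frac{K^3}{hn}\Big\}.
\]
The term $K^3/(hn)$ has no counterpart for the unconditioned walk. We show that
it is necessary by means of a distribution with three atoms. The upper bound
uses no local limit theorem.
\end{abstract}

\section{Introduction}

Rates in functional limit theorems are often expressed through distances of the
form $\sup_F(\int F\,d\mu-\int F\,d\nu)$ between laws on $\cC([0,1],\R)$. If $F$
ranges over the functions that are $1$-Lipschitz for the uniform norm, this is
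the Wasserstein-1 distance $\dW$, that is, the smallest mean uniform error of a
coupling. Requiring also $|F|\le1$ gives the Fortet--Mourier distance
$\dFM\le\min(2,\dW)$. One may ask for a rate for a single step distribution or,
as in the Berry--Esseen theorem, for a bound with an absolute constant. For
Donsker's theorem with bounded steps such a bound is known. If the steps are
centered, have variance one and are bounded by $K$, Sakhanenko's version
\cite{Sak} of the Koml\'os--Major--Tusn\'ady theorem \cite{KMT} gives
$\dW\le CKn^{-1/2}\log n$, whatever their distribution.

For the walk conditioned to be at zero at time $n$, convergence to the Brownian
bridge $\Bb$ is due to Liggett \cite{Lig}, and its rate was studied by Borisov
\cite{Bor}. Recently, Decreusefond and Jacquet \cite{DJ} bounded the
Fortet--Mourier distance by $Cn^{-1/18}\log n$ for Rademacher steps and for
centered Poisson steps. For a general centered lattice distribution $\cL$ of
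variance one, their bound reads
\begin{equation}\label{eq:DJ}
C\max\big(n^{-1/18}\log n,\ \rho(\cL,n),\ \tau(\cL,n,\delta)\big),
\end{equation}
where $\rho$ and $\tau$ are error terms from the local limit theorem and $C$
depends on $\cL$. In their approach, conditioning costs a power of $n$. In their
two examples this cost can be avoided: the rate $n^{-1/2}\log n$ follows from
\cite{KMT} for Poisson steps, and from Lawler and Trujillo Ferreras \cite{LTF} or
Chatterjee \cite{Cha} for Rademacher steps. Dimitrov and Wu \cite{DW} obtain the
same rate, with exponential moments, for a large class of distributions,
including those whose support is a full finite interval of integers. Their
constants depend on the mass function and on the slope of the bridge, in a way
that they quantify.

What remains is to see how far the general bound \eqref{eq:DJ} can be improved.
Are the local limit terms needed? Can the constant be made independent of $\cL$,
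as it can without conditioning? We answer both questions for bounded steps. The
local limit terms can be dropped and the constant can be made absolute, at the
price of one new term, $K^3/(hn)$, where $h$ is the span of the lattice. We show
that this price has to be paid. For a fixed distribution the new term is
eventually negligible, but it is the leading one up to times of order nearly
$h^{-2}$.

The reason is arithmetic. A conditioned walk is a random shuffle of its own
steps, so it is close to a Brownian bridge whose variance is the \emph{empirical}
variance of these steps. If the steps are $-q$, $0$ and $q+1$, a walk that returns
to zero must use its nonzero steps in batches of $2q+1$. Its empirical variance
is therefore quantized, and may be unable to take the right value. The main work
is to prove that nothing worse happens for any bounded lattice distribution,
although the conditioning event can have arbitrarily small probability. We
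symmetrize the conditioned walk against an independent free walk. This removes
the probabilities of the atoms from the problem and leaves uniform signs subject
to one linear equation. We control these signs by repeatedly discarding the
coefficients that are not multiples of an ``almost divisor'', a device borrowed
from algorithms for the dense subset sum problem \cite{GM,BW}.

Section \ref{s:main} states the worst-case rate and the example. Section
\ref{s:general} states the general upper bound, and a consequence for bridges
with arbitrary endpoints. Section \ref{s:proofs} contains the proofs.

\section{Main results}\label{s:main}

Throughout, $c$ and $C$ denote positive \emph{absolute} constants, which may
change from line to line. Given i.i.d.\ variables $X_1,\dots,X_n$ with
distribution $\cL$, let $S_n$ be the piecewise affine process on $[0,1]$ with
$S_n(k/n)=(X_1+\dots+X_k)/\sqrt n$. When $\P(S_n(1)=0)>0$, let $\nu_n(\cL)$ be
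the law of $S_n$ given $S_n(1)=0$. The law called $\mu_n(\cL)$ in \cite{DJ} is
$\nu_{\kappa n}(\cL)$ for an integer $\kappa=\kappa(\cL)$, equal to $1$ if $\cL$
has an atom at $0$. The span of a lattice distribution is the largest $h$ such
that some translate of $h\Z$ carries it.

Let $\cP(n,K,h)$ be the set of centered lattice distributions with variance one,
support in $[-K,K]$ and span at least $h$, for which $\P(S_n(1)=0)>0$. Put
\[
r(n,K,h)=\frac{K}{\sqrt n}\log\Big(2+\frac n{K^2}\Big)+\frac{K^3}{hn}.
\]

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(i)] For all $n\ge1$, $K\ge1$, $h>0$ and $\cL\in\cP(n,K,h)$,
\[
\dFM\big(\nu_n(\cL),\Bb\big)\le\dW\big(\nu_n(\cL),\Bb\big)\le C\,r(n,K,h).
\]
\item[(ii)] If $K\ge2$, $0<h\le K/2$ and $n\ge K^2$, then
\[
\sup_{\cL\in\cP(n,K,h)}\dFM\big(\nu_n(\cL),\Bb\big)\ge c\min\big(1,r(n,K,h)\big).
\]
\end{enumerate}
\end{theorem}

Fix $K\ge2$ and let $h=h_n\le K/2$. The supremum in (ii) then
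\begin{itemize}
\item tends to $0$ if and only if $nh_n\to\infty$;
\item is $O(n^{-1/2}\log n)$, as without conditioning, if and only if
$h_n\sqrt n\log n$ stays away from $0$;
\item has exact order $n^{-a}$ if $h_n=n^{a-1}$ with $0<a<1/2$.
\end{itemize}

The second term of $r$ comes from the following example. For an integer $q\ge1$
and $0<\alpha<1/(2q+1)$, let
\[
\P(\xi=q+1)=\alpha q,\qquad \P(\xi=-q)=\alpha(q+1),\qquad
\P(\xi=0)=1-\alpha(2q+1).
\]
Then $\xi$ is centered, with variance $\sigma^2=\alpha q(q+1)(2q+1)$. Let
$\cL_{q,\alpha}$ be the distribution of $\xi/\sigma$. Its span is $1/\sigma$.

\begin{theorem}\label{thm:example}
Let $j\ge1$ be an integer. If $q\ge Cj$ and $j+\frac18\le n\alpha\le j+\frac14$,
then
\[
\dFM\big(\nu_n(\cL_{q,\alpha}),\Bb\big)\ge\frac cj .
\]
\end{theorem}

For instance, when $\alpha=1/(4q+2)$, the three atoms lie in $[-2,2]$ and have
mass at least $1/6$ each. The distance is nevertheless at least $cq/n$ at every
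time $n\in[4q+2,\,cq^2]$ for which the fractional part of $n/(4q+2)$ lies in
$[1/8,1/4]$.

\section{General strategy}\label{s:general}

\subsection{Definitions and notations}

For $x\in\R^n$, let $\|x\|_2$ be its Euclidean norm, $\bar x$ the mean of its
coordinates, and
\[
s(x)=\Big(\sum_{i=1}^n(x_i-\bar x)^2\Big)^{1/2}.
\]
Let $\Gamma(x)\in\cC([0,1],\R)$ be affine on each interval $[(k-1)/n,k/n]$, with
$\Gamma(x)(k/n)=\sum_{i\le k}(x_i-\bar x)$. The letter $\pi$ denotes a uniform
random permutation, and $x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. Inside a distance,
we identify a process with its law.

\subsection{General result}

The upper bound is best stated without rescaling, on a lattice of mesh one.

\begin{theorem}\label{thm:general}
Let $M\ge1$. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ and centered, with values in the
intersection of a translate of $\Z$ and an interval of length $M$. Assume that
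$v=n\E[\xi_1^2]>0$ and $\P(\sum_i\xi_i=0)>0$. Let $X$ have the law of
$(\xi_1,\dots,\xi_n)$ given $\sum_i\xi_i=0$. Then
\[
\dW\big(\Gamma(X),\sqrt v\,\Bb\big)\le
C\Big(M\log\Big(2+\frac v{M^2}\Big)+\min\Big(M^{3/2},\frac{M^3}{\sqrt v}\Big)\Big).
\]
\end{theorem}

Since the constant is absolute, the theorem also covers other endpoints.

\begin{corollary}\label{cor:endpoint}
Let $n\ge2$ and let $\xi_1,\dots,\xi_n$ be i.i.d.\ with any mass function $p$ on
$\{0,\dots,M\}$. Let $z$ be such that $\P(\sum_i\xi_i=z)>0$ and $z/n$ lies strictly
between the extreme points of the support of $p$. Let $\sigma_z^2$ be the variance
of the distribution proportional to $e^{\theta k}p(k)$ whose mean is $z/n$. If $X$
has the law of $(\xi_1,\dots,\xi_n)$ given $\sum_i\xi_i=z$, then
\[
\dW\big(\Gamma(X),\sigma_z\sqrt n\,\Bb\big)\le C\big(M\log n+M^{3/2}\big).
\]
The term $M^{3/2}$ cannot be replaced by $o(M^{3/2})$.
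\end{corollary}

Compared with \cite[Theorem 1.2]{DW}, this controls only the mean of the error,
but it allows gaps in the support and is uniform in $p$ and $z$.

\begin{remark}
The bounds hold where the local limit theorem fails. Let $n\ge3$ be odd, and let
$\cL$ give mass $n^{-2}$ to $0$ and share the rest equally between
$\pm(1-n^{-2})^{-1/2}$. A return to zero at time $n$ requires a null step, so its
probability is at most $1/n$. The term $\rho(\cL,n)$ of \cite{DJ} is then of order
$n^{1/18}$, whereas Theorem \ref{thm:minimax} gives $Cn^{-1/2}\log n$.
\end{remark}

\begin{remark}
Boundedness cannot be replaced by a moment condition in a uniform statement. Let
$n\ge3$ be odd. Take steps $\pm1$ with total mass $1-\eta$ and $\pm(n-1)$ with
total mass $\eta$, symmetrically. This distribution has span one, and as
$\eta\to0$ all its moments, including the exponential ones, tend to those of the
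Rademacher distribution. By parity, every path returning to zero at time $n$
contains a long step, and so satisfies $\|S_n\|_\infty\ge(n-1)/(2\sqrt n)$.
\end{remark}

\section{Proofs}\label{s:proofs}

We write $a\lesssim b$ for $a\le Cb$. We use the following three known results.
\begin{enumerate}
\item[(A)] \cite[Theorem 3.1]{ACW}. If $x\in[0,1]^n$ and $\varphi$ is convex and
$1$-Lipschitz for the Euclidean norm, then
$\P(|\varphi(x_\pi)-\E\varphi(x_\pi)|\ge u)\le2e^{-cu^2}$ for all $u>0$.
\item[(B)] \cite{Zai}; see also \cite{Sak,Rio}. A sum $U$ of independent centered
variables bounded by $1$ can be coupled with a standard normal variable $Z$ so
that $\E\exp(c\,|U-(\operatorname{Var}U)^{1/2}Z|)\le C$.
\item[(C)] \cite[Theorem 4]{Hoe}. The mean of a convex function of the sum of a
sample is no larger without replacement than with replacement.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:general}}

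We first state four lemmas. The first two are the core of the argument. In both,
$M\ge1$ is a real number, $a_1,\dots,a_n$ are integers in $[1,M]$,
$V=\sum_ia_i^2$, and $\eps_1,\dots,\eps_n$ are independent uniform signs. Lemma
\ref{l:local} takes the place of the local limit theorem.

\begin{lemma}\label{l:local}
Let $m\ge16M$, and assume that for every integer $d\ge2$, at least $m$ of the $a_i$
are not multiples of $d$. If $t\equiv\sum_ia_i\pmod2$ and $|t|\le V/(12M)$, then
\[
\P\Big(\sum_ia_i\eps_i=t\Big)\ge
\exp\Big(-C\Big(\log V+\frac{M^2}m+\frac{t^2}V\Big)\Big).
\]
\end{lemma}

The next lemma makes no divisibility assumption.

\begin{lemma}\label{l:signs}
There is an absolute constant $C_0$ with the following property. Let $t$ be a
possible value of $\sum_ia_i\eps_i$, and put $R=|t|+M^2+\sqrt{V\log(2+V)}$. If
$V\ge C_0MR$, then for all $c_1,\dots,c_n\in[-1,1]$,
\[
\E\Big[\,\Big|\sum_ic_ia_i\eps_i\Big|\ \Big|\ \sum_ia_i\eps_i=t\Big]\lesssim R .
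\]
\end{lemma}

The other two lemmas concern shuffles. Statements of this kind are due to
Chatterjee \cite{Cha} for signs, and to Bhattacharjee and Goldstein \cite{BG} for a
finite alphabet, with constants depending on the alphabet. We need absolute
constants, so we include proofs. The induction is that of \cite{LTF,Cha,BG}.

For $n\ge2$, put $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $p_k=n_k/n\le2/3$. Let
$x^{(1)}$ consist of the first $n_1$ coordinates of $x_\pi$, and $x^{(2)}$ of the
others.

\begin{lemma}\label{l:split}
Let $n\ge2$ and $x\in[0,1]^n$. One can couple $\pi$ with a standard normal variable
$Z$ so that
\[
D=\big|\Gamma(x_\pi)(p_1)-s(x)\sqrt{p_1p_2}\,Z\big|
\quad\text{and}\quad u_k=\big|s(x^{(k)})-\sqrt{p_k}\,s(x)\big|
\]
satisfy $\E e^{cD}\le C$ and $\E e^{cu_k^2}\le C$ for $k=1,2$.
\end{lemma}

\begin{lemma}\label{l:shuffle}
If the coordinates of $x\in\R^n$ lie in an interval of length $M$, then
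\[
\dW\big(\Gamma(x_\pi),s(x)\Bb\big)\lesssim M\log\big(2+s(x)/M\big).
\]
\end{lemma}

We deduce the theorem from these lemmas and then prove them.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $N=v/M^2$ and $\Theta=\min(\sqrt M,M/\sqrt N)$. The bound to be proved is
$CM(\log(2+N)+\Theta)$. The vector $X$ is exchangeable and $s(X)=\|X\|_2$. By Lemma
\ref{l:shuffle}, applied conditionally on $X$, and Jensen's inequality,
\begin{equation}\label{eq:reduction}
\dW\big(\Gamma(X),\sqrt v\,\Bb\big)\lesssim
M\log\big(2+\E\|X\|_2/M\big)+\E\big|\|X\|_2-\sqrt v\big| .
\end{equation}
Let $Y$ be an unconditioned copy of $(\xi_1,\dots,\xi_n)$, independent of $X$. As
the steps are centered, $|\xi_i|\le M$, so that
\[
\E\big|\|Y\|_2-\sqrt v\big|\le v^{-1/2}\,\E\big|\|Y\|_2^2-v\big|\le M .
\]
Let $\Delta=|\|X\|_2-\|Y\|_2|$ and $\delta=\E[\Delta]/M<\infty$. Then
$\E\|X\|_2/M\le\sqrt N+\delta$, and by \eqref{eq:reduction} it suffices to show that
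\begin{equation}\label{eq:goal}
\delta\lesssim\log(2+N)+\Theta .
\end{equation}

Let $\cG$ be generated by the unordered pairs $\{X_i,Y_i\}$, $1\le i\le n$. The
quantities
\[
a_i=|X_i-Y_i|\in\Z\cap[0,M],\qquad c_i=\frac{X_i+Y_i}{2M}\in[-1,1],\qquad
t=-\sum_i(X_i+Y_i)
\]
are $\cG$-measurable, and so is $V=\sum_ia_i^2$. For the indices with $a_i\ne0$,
write $X_i-Y_i=a_i\eps_i$. If $p$ is the mass function of $\xi_1$, then
$\P(X=x,Y=y)$ is proportional to $\mathbf 1_{\{\sum_ix_i=0\}}\prod_ip(x_i)p(y_i)$.
The product does not change when $x_i$ and $y_i$ are exchanged, and
$2\sum_iX_i=\sum_ia_i\eps_i-t$. Hence, given $\cG$, the $\eps_i$ are independent
uniform signs conditioned on $\sum_ia_i\eps_i=t$. Moreover,
\[
\|X\|_2^2-\|Y\|_2^2=2M\sum_ic_ia_i\eps_i
\qquad\text{and}\qquad
\Delta\le\sqrt V\le\|X\|_2+\|Y\|_2 .
\]
Define $R$ as in Lemma \ref{l:signs}. If $V\ge C_0MR$, that lemma gives
$\E[\Delta\mid\cG]\lesssim MR/\sqrt V$. If $0<V<C_0MR$, the same bound follows from
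$\Delta\le\sqrt V$. Combining it with $\Delta\le\sqrt V$ again, we get on the event
$\{V\ge v/2\}$
\begin{equation}\label{eq:cond}
\frac{\E[\Delta\mid\cG]}M\lesssim
\frac{|t|}{\sqrt v}+\sqrt{\log(2+V)}+\min\Big(\frac{\sqrt V}M,\frac{M^2}{\sqrt V}\Big)
\lesssim\frac{|t|}{\sqrt v}+\log(2+\sqrt V)+\Theta .
\end{equation}

Given $X$, the variable $V$ is a sum of independent terms in $[0,M^2]$, and its
mean is $\|X\|_2^2+v\ge v$. Chebyshev's inequality gives $\P(V<v/2)\le4/N$. The
event $\{V<v/2\}$ thus contributes at most $\sqrt N\min(1,4/N)\le2$ to $\delta$.
Next, $t=-\sum_iY_i$, so $\E|t|\le\sqrt v$. Finally
$\sqrt V\le\Delta+2\|Y\|_2$, so that by Jensen's inequality
\[
\E\log(2+\sqrt V)\le\log\big(2+M\delta+2M\sqrt N\big)
\le\log M+\log(2+2\sqrt N)+\log(1+\delta).
\]
Taking expectations in \eqref{eq:cond}, we obtain
\[
\delta\lesssim\log(2+N)+\Theta+\log M+\log(1+\delta).
\]
The last term can be absorbed in the left-hand side. Also $\log M\le\sqrt M$ and
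$\log M\le\log\sqrt N+M/\sqrt N$, whence $\log M\le\log(2+N)+\Theta$. This proves
\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:local}]
We set aside some of the signs, which will be able to produce any small
correction. The others will bring the sum near $t$.

\emph{Choice of the reserved signs.} Let $\Lambda=\lfloor m/(16M)\rfloor$, so that
$\Lambda\ge1$ and $\Lambda\ge m/(32M)$. If the value $a$ occurs $n_a$ times, form
$\lfloor n_a/(4\Lambda)\rfloor$ disjoint \emph{packets} of $2\Lambda$ indices with
this value. The packets use at most half of the occurrences of each value. For
every $d\ge2$, the number of packets whose value is not a multiple of $d$ is at
least $m/(4\Lambda)-M\ge3M$.

Let $A=\Z\cap[-M,M]$ and $A_0=\{0\}$. We select distinct packets, with values
$b_1,b_2,\dots$, so that the sets
\[
A_k=\big(A_{k-1}+\{-b_k,0,b_k\}\big)\cap A
\]
increase strictly until they equal $A$. To see that this is possible, suppose
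that $A_k\ne A$. Then $k<2M$, so the values of the unselected packets have greatest
common divisor $1$. Write some $y\in A\setminus A_k$ as a sum of terms $\pm b$,
where the $b$ are such values and repetitions are allowed. Order the terms as
follows: while both signs remain, take a positive term if the current sum is at
most $0$, and a negative term otherwise. Once a single sign remains, the partial
sums move monotonically to $y$. Thus they all lie in $A$. The step at which they
first leave $A_k$ provides $b_{k+1}$.

We end with $k\le2M$ packets such that every $y\in A$ can be written
$y=\sum_{l\le k}b_lw_l$ with $w_l\in\{-1,0,1\}$.

\emph{The correction.} The selected packets contribute $2(W-W')$ to
$\sum_ia_i\eps_i$, where $W=\sum_{l\le k}b_l\beta_l$, the $\beta_l$ are independent
$\mathrm{Bin}(\Lambda,1/2)$ variables, and $W'$ is an independent copy of $W$. The
Hellinger affinity $\Aff(T,T')=\sum_u\sqrt{\P(T=u)\P(T'=u)}$ is multiplicative
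over independent coordinates, and does not decrease when the same map is applied
to $T$ and $T'$. Let $(\Lambda+1)\eta$ be $\mathrm{Bin}(\Lambda+1,1/2)$. From
$\binom\Lambda{u-1}=\frac u{\Lambda+1}\binom{\Lambda+1}u$ and
$\binom\Lambda u=\big(1-\frac u{\Lambda+1}\big)\binom{\Lambda+1}u$ we get
\[
\Aff(\beta_1,\beta_1\pm1)=\E\sqrt{4\eta(1-\eta)}\ge\E[4\eta(1-\eta)]
=\frac\Lambda{\Lambda+1}\ge e^{-1/\Lambda}.
\]
Therefore $\Aff(W,W+y)\ge e^{-2M/\Lambda}$ for $y\in A$. Since $W$ takes at most $V$
values, the Cauchy--Schwarz inequality gives, for $y\in A$,
\begin{equation}\label{eq:correction}
\P(W-W'=y)=\sum_u\P(W=u)\P(W+y=u)\ge\frac{\Aff(W,W+y)^2}V\ge\frac{e^{-128M^2/m}}V .
\end{equation}

\emph{The other signs.} Let $U$ be the sum of $a_i\eps_i$ over the indices outside
the selected packets. Its variance is at least $V/2$. Let
$g=\max(1,\lceil16t^2/V\rceil)$. We can split $U$ into $g$ independent subsums, each
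of variance at least $V/(4g)$. This is clear if $g=1$. If $g\ge2$, then
$g\le32t^2/V\le V/(4M^2)$, so we can fill $g-1$ groups greedily to a variance in
$[V/(4g),V/(2g)]$, and the remaining group has variance at least $V/(2g)$. By
symmetry and the Paley--Zygmund inequality, each subsum is at least
$\frac14\sqrt{V/g}$ with probability at least $3/32$. As
$\frac14\sqrt{gV}\ge|t|$, it follows that $\P(U\ge|t|)\ge(3/32)^g$.

Now reverse the signs in $U$ one after the other. This gives a sequence of at most
$V$ variables, each distributed as $U$, which goes from $U$ to $-U$ by steps of
size at most $2M$. If $U\ge|t|$, one of them is within $M$ of $t$. Hence
\begin{equation}\label{eq:window}
\P(|U-t|\le M)\ge V^{-1}(3/32)^g .
\end{equation}
The packets have even size, so $t-U$ is even. We conclude by combining
\eqref{eq:window} with \eqref{eq:correction} for $y=(t-U)/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:signs}]
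For a set $I$ of indices, write $V(I)=\sum_{i\in I}a_i^2$. We take $C_0\ge64$.

\emph{Removing almost divisors.} Start from $I_0=\{1,\dots,n\}$ and $d_0=1$.
Suppose that $d_k$ divides $a_i$ for all $i\in I_k$, and put $M_k=M/d_k$. Choose an
integer $d\ge2$ that minimizes the cardinality $m_k$ of
\[
E_k=\{i\in I_k:\ d\text{ does not divide }a_i/d_k\}.
\]
If $V(E_k)>2^{-k-2}V$, stop and set $\ell=k$. Otherwise continue with
$I_{k+1}=I_k\setminus E_k$ and $d_{k+1}=d\,d_k$. At each stage $V(I_k)\ge V/2$. Thus
$I_k$ is not empty and $2^k\le d_k\le M$. The procedure therefore stops, and
$M_k\le2^{-k}M$. At the last stage, since $V\ge C_0M^3$,
\begin{equation}\label{eq:last}
m_\ell\ge\frac{V(E_\ell)}{M^2}\ge\frac{2^{-\ell-2}V}{M^2}\ge16M_\ell .
\end{equation}
Put $G_k=E_k$ and $\gamma_k=2^{-k/2}$ for $k<\ell$, and put $G_\ell=I_\ell$ and
$\gamma_\ell=1$. The deterministic sets $G_0,\dots,G_\ell$ partition the indices, and
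$\sum_k\gamma_k\le5$.

\emph{One stage.} We work under the law conditioned on $\sum_ia_i\eps_i=t$. Let
\[
t_k=t-\sum_{i\notin I_k}a_i\eps_i,\qquad
Z_k=\max\Big(\Big|\sum_{i\in G_k}a_i\eps_i\Big|,\
\Big|\sum_{i\in G_k}c_ia_i\eps_i\Big|\Big).
\]
Given the signs outside $I_k$, those in $I_k$ are uniform subject to
$\sum_{i\in I_k}a_i\eps_i=t_k$. We claim that if $|t_k|\le V/(24M)$, then with
conditional probability at least $1-4V^{-2}$,
\begin{equation}\label{eq:stage}
Z_k\le C_1\gamma_k(R+|t_k|),
\end{equation}
where $C_1$ is absolute and does not depend on $C_0$.

If $m_k<16M_k$, then $k<\ell$ by \eqref{eq:last}, and
$Z_k\le m_kM\le16\cdot2^{-k}M^2$ surely. If $m_k\ge16M_k$, we apply Lemma
\ref{l:local} to the integers $a_i/d_k\in[1,M_k]$, $i\in I_k$, and to the target
$t_k/d_k$. The divisibility assumption holds by minimality of $m_k$. The target
is an integer of the right parity because it is attained, and its size is
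admissible because $|t_k|\le V(I_k)/(12M)$. So the constraint on the signs in $I_k$
has probability at least $e^{-H}$, with
\[
H=C\big(\log V+M_k^2/m_k+t_k^2/V\big).
\]
By Hoeffding's inequality, the conditional probability of $\{Z_k>z\}$ is at most
$4\exp(H-z^2/(2V(G_k)))$. This equals $4V^{-2}$ when $z^2=2V(G_k)(H+2\log V)$. For
$k<\ell$ we have $V(G_k)\le\min(2^{-k}V,\,m_kM^2)$. For $k=\ell$ we have
$V(G_\ell)\le V$, and $VM_\ell^2/m_\ell\le4M^4$ by \eqref{eq:last}. In both cases
\[
z^2\lesssim\gamma_k^2\big(V\log V+M^4+t_k^2\big),
\]
which proves the claim.

\emph{Summing the stages.} We have $|t_0|\le R$ and $|t_{k+1}|\le|t_k|+Z_k$. If
\eqref{eq:stage} holds at all stages before $k$, then
\[
R+|t_k|\le2R\prod_{l<k}(1+C_1\gamma_l)\le2e^{5C_1}R\le\frac V{24M},
\]
provided that $C_0\ge48e^{5C_1}$. The claim then applies at stage $k$. By
considering the first failure, we see that \eqref{eq:stage} holds for all
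$k\le\ell$ outside an event of probability at most $4(\ell+1)V^{-2}\le4/V$. When it
does, $|\sum_ic_ia_i\eps_i|\le\sum_kZ_k\lesssim R$. On the exceptional event we use
$|\sum_ic_ia_i\eps_i|\le V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:split}]
Write $s=s(x)$, so that $s^2\le n$. Let $\varphi$ be a $1$-Lipschitz seminorm and
let $\theta\ge0$ satisfy $|\E[\varphi(x_\pi)^2]-\theta s^2|\le s^2/n$. By (A), the
variance of $\varphi(x_\pi)$ is at most $C$. Hence its mean is within $C$ of
$\sqrt\theta\,s$, and (A) gives
\begin{equation}\label{eq:seminorm}
\E\exp\big(c\,(\varphi(x_\pi)-\sqrt\theta\,s)^2\big)\le C .
\end{equation}
Since $\E[s(x^{(k)})^2]=\frac{n_k-1}{n-1}s^2$, this applies to $s(x^{(k)})$ with
$\theta=p_k$, which proves the assertion on $u_k$. Now let
$d_i=(x_{\pi(i)}-x_{\pi(n_1+i)})/2$ for $i\le n_1$. Then
$\E\|d\|_2^2=\frac{n_1}{2(n-1)}s^2$, so \eqref{eq:seminorm} applies to $\|d\|_2$ with
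$\theta=p_1p_2$.

Take uniform signs $\eps_i$, independent of each other and of $\pi$, and exchange
$\pi(i)$ with $\pi(n_1+i)$ whenever $\eps_i=-1$. The resulting permutation $\pi'$ is
uniform, and $|\Gamma(x_{\pi'})(p_1)-\sum_id_i\eps_i|\le1/2$; the difference comes
from the unpaired coordinate when $n$ is odd. Conditionally on $\pi$, couple
$\sum_id_i\eps_i$ with $Z$ as in (B). For the pair $(\pi',Z)$,
\[
D\le\frac12+\Big|\sum_id_i\eps_i-\|d\|_2Z\Big|
+\frac12\big(\|d\|_2-s\sqrt{p_1p_2}\big)^2+\frac{Z^2}2 ,
\]
and H\"older's inequality gives $\E e^{cD}\le C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:shuffle}]
By translation and scaling, we may assume that $M=1$ and $x\in[0,1]^n$. Write
$s=s(x)$. We find absolute constants $\lambda\in(0,1/2]$, $A$ and $\gamma$ such
that, for every $w\ge0$, some coupling satisfies
\begin{equation}\label{eq:induction}
\E\exp\big(\lambda\|\Gamma(x_\pi)-w\Bb\|_\infty\big)
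\le A\max(1,w)^\gamma\exp\big(8\lambda^2(s-w)^2\big).
\end{equation}
The lemma follows by taking $w=s$ and applying Jensen's inequality. We argue by
induction on $n$.

Suppose first that $n=1$ or $w\le2$. Let $T_k=\Gamma(x_\pi)(k/n)$. For $k\ge n_2$
we have $|T_k|\le2|n_2T_k/k|$, and $(T_k/k)$ is a reverse martingale. Doob's $L^2$
inequality, (C), and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give
\[
\E\max_{k\ge n_2}e^{\lambda|T_k|}\le4\,\E e^{2\lambda|T_{n_2}|}\le8e^{4\lambda^2s^2}.
\]
Time reversal gives the same bound for $k\le n_1$. Moreover
$\E e^{\lambda w\|\Bb\|_\infty}\le e^{\lambda^2w^2}\E e^{\|\Bb\|_\infty^2/4}$. For the
independent coupling, the left-hand side of \eqref{eq:induction} is thus at most
$C\exp(4\lambda^2s^2+\lambda^2w^2)$. If $n=1$ then $s=0$, and if $w\le2$ then
$4s^2\le8(s-w)^2+32$. In both cases \eqref{eq:induction} holds with an absolute $A$.

Suppose now that $n\ge2$ and $w>2$. Take $(\pi,Z)$ from Lemma \ref{l:split}. Given
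this pair, reshuffle $x^{(1)}$ and $x^{(2)}$ independently, and couple the two
resulting paths with $\sqrt{p_1}\,wB^{(1)}$ and $\sqrt{p_2}\,wB^{(2)}$ by the
induction hypothesis. The concatenation is a uniform shuffle of $x$. The Brownian
bridges $B^{(1)},B^{(2)}$ and the variable $Z$ are independent. We therefore obtain
a Brownian bridge $\Bb$ by taking the tent function of height $\sqrt{p_1p_2}\,Z$ at
$p_1$ and adding $\sqrt{p_1}B^{(1)}$ and $\sqrt{p_2}B^{(2)}$, run on $[0,p_1]$ and
$[p_1,1]$.

Let $\delta=|s-w|$. The total error is at most $D+\delta|Z|/2$ plus the larger of
the errors on the two halves. We have $\max(1,\sqrt{p_k}\,w)\le\sqrt{2/3}\,w$, and
\[
\big(s(x^{(k)})-\sqrt{p_k}\,w\big)^2\le\big(u_k+\sqrt{2/3}\,\delta\big)^2
\le9u_k^2+\tfrac34\delta^2,\qquad
\tfrac12\lambda\delta|Z|\le2\lambda^2\delta^2+\tfrac1{32}Z^2 .
\]
The left-hand side of \eqref{eq:induction} is therefore at most
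\[
Aw^\gamma e^{8\lambda^2\delta^2}\,(2/3)^{\gamma/2}
\sum_{k=1}^2\E\exp\big(\lambda D+\tfrac1{32}Z^2+72\lambda^2u_k^2\big).
\]
For $\lambda$ small enough, Lemma \ref{l:split} and H\"older's inequality bound the
sum by an absolute constant. A large enough $\gamma$ completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Put $L=2q+1$ and $y=n\alpha$, so that $jL<yL<n$. Since $q$ and $q+1$ are coprime,
$\sum_i\xi_i=0$ if and only if, for some integer $J\ge0$, exactly $qJ$ steps equal
$q+1$ and $(q+1)J$ steps equal $-q$. In that case
\begin{equation}\label{eq:quantized}
\frac1{n\sigma^2}\sum_i\xi_i^2=\frac Jy .
\end{equation}
Let $w(k)$ be the probability that $J=k$ under the conditioning. Then $w(j)>0$.
If $(k+1)L>n$ then $w(k+1)=0$. Otherwise the multinomial formula gives
\[
\frac{w(k+1)}{w(k)}=\prod_{i=1}^{q}\frac y{k+i/q}\
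\prod_{i=1}^{q+1}\frac y{k+i/(q+1)}\
\prod_{i=0}^{L-1}\frac{n-kL-i}{n-yL},
\]
which decreases in $k$. Take $k=j$. In the third product the numerators have
arithmetic mean $n-jL-q\le n-yL$, so this product is at most $1$. In each of the
first two, the geometric mean of the denominators is at least
$\exp\int_0^1\log(j+u)\,du\ge\sqrt{j(j+1)}$. As $y\le j+1/4$, the ratio is at most
\[
\Big(\frac{y^2}{j(j+1)}\Big)^{L/2}\le\Big(1-\frac1{8j}\Big)^{L/2}\le e^{-q/(8j)} .
\]
Thus $w(j+k)\le e^{-kq/(8j)}$ for $k\ge1$. If $q/j$ is large enough, it follows that
\begin{equation}\label{eq:meanJ}
\E[J]\le j+\tfrac1{16}\le y-\tfrac1{16}.
\end{equation}

We test against $F(\omega)=\cos\omega(p_1)$, where $p_1=\lfloor n/2\rfloor/n$. Let
$\theta=p_1p_2/2\in[1/9,1/8]$, so that $\E F(\Bb)=e^{-\theta}$. Given $J$, the steps
are a uniform shuffle of numbers lying in an interval of length $L$. By Lemma
\ref{l:split} and \eqref{eq:quantized}, and then by Jensen's inequality and
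\eqref{eq:meanJ},
\[
\int F\,d\nu_n(\cL_{q,\alpha})\ge\E\big[e^{-\theta J/y}\big]-\frac{CL}{\sigma\sqrt n}
\ge e^{-\theta}\Big(1+\frac\theta{16y}\Big)-\frac C{\sqrt{qj}},
\]
where we used $n\sigma^2=yq(q+1)L$. The distance is thus at least
$c/j-C/\sqrt{qj}$, which is at least $c/(2j)$ when $q/j$ is large enough.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:minimax} and Corollary \ref{cor:endpoint}}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(i) Let $h'\ge h$ be the span of $\cL$. Apply Theorem \ref{thm:general} to the
steps divided by $h'$, with $M=2K/h'\ge1$ and $v=n/h'^2$, and divide the result by
$\sqrt v$. We have $M/\sqrt v=2K/\sqrt n$ and $M^3/v=8K^3/(h'n)$, which gives (i).

(ii) Put $N=n/K^2\ge1$ and $G=\min(K/h,N)$. It suffices to bound the supremum from
below by $c\log(2+N)/\sqrt N$ and, separately, by $cG/N$.

The first bound is the classical obstruction from short increments \cite{Bar,CR};
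we check that it is uniform. Let $p=\lceil N\rceil/n$, so that
$K^{-2}\le p\le2K^{-2}\le1/2$. Let $\cL$ give mass $p$ to $\sqrt{(1-p)/p}\le K$ and
mass $1-p$ to $-\sqrt{p/(1-p)}\ge-2/K$. Its span is at least $K/\sqrt2$, and
$S_n(1)=0$ when exactly $\lceil N\rceil$ steps are positive. Hence
$\cL\in\cP(n,K,h)$. The slopes of $S_n$ are at least $-2\sqrt N$, so the admissible
test function
\[
F_N(\omega)=\min\Big(1,\ \frac12\max_{s\le t}
\big(\omega(s)-\omega(t)-2\sqrt N\,(t-s)\big)\Big)
\]
vanishes on $S_n$. The mean $\E F_N(\Bb)$ is positive and nonincreasing in $N$, so
we only need to consider large $N$. Write $\Bb_t=B_t-tB_1$ and let
$\eta=\log N/(16N)$. Each of the $\lfloor1/\eta\rfloor$ independent increments of the
Brownian motion $B$ over consecutive intervals of length $\eta$ is below
$-\sqrt{\eta\log N}=-\log N/(4\sqrt N)$ with probability at least $N^{-2/3}$. With
probability tending to one, this happens for at least one of them. Since
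$2\sqrt N\eta=\log N/(8\sqrt N)$ and $\eta|B_1|$ is of smaller order,
$F_N(\Bb)\ge\log N/(20\sqrt N)$ with probability tending to one. This proves the
first bound.

Let $C_2\ge8$ be a large absolute constant. If $G\le C_2\sqrt N$, the second bound
follows from the first. Otherwise let $q=\lfloor G/4\rfloor\ge G/8$. As $N/q\ge4$,
there is an integer $j\ge1$ such that $y=j+1/4$ satisfies $N\le qy\le5N/4$. Put
$\alpha=y/n$. Then $\alpha(2q+1)\le15/(4K^2)<1$, so $\cL_{q,\alpha}$ is defined, and
\[
(q+1)^2\le\sigma^2K^2=\frac{qy}N\,(q+1)(2q+1)\le\frac{15}2q^2\le\frac{K^2}{h^2}.
\]
Thus its support lies in $[-K,K]$ and its span is at least $h$. It has an atom at
$0$, so it belongs to $\cP(n,K,h)$. Finally $q/j\ge4q^2/(5N)\ge C_2^2/80$. For $C_2$
large enough, Theorem \ref{thm:example} applies, and the distance is at least
$c/j\ge cG/(10N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:endpoint}]
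Exponential tilting does not change the law of $X$, and adding a constant to all
the steps does not change $\Gamma(X)$. We may therefore apply Theorem
\ref{thm:general} to the tilted steps minus $z/n$. Here $v=n\sigma_z^2\le nM^2$,
which gives the upper bound.

For the last assertion, use Theorem \ref{thm:example} with $q$ large, $M=2q+1$,
$\alpha=1/(2M)$, $n=\lfloor5M/2\rfloor$ and $j=1$. Add $q$ to the steps $\xi_i$ and
take $z=nq$. Then $\sigma_z^2=q(q+1)/2$, and the distance in the corollary is at
least $c\sigma_z\sqrt n\ge cM^{3/2}$, whereas $M\log n=O(M\log M)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACW} R. Adamczak, D. Chafa\"i and P. Wolff. Circular law for random
matrices with exchangeable entries. \emph{Random Structures Algorithms} 48 (2016).
arXiv:1402.3660.
\bibitem{Bar} P. B\'artfai. Die Bestimmung der zu einem wiederkehrenden Prozess
geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer
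einzigen Realisation. \emph{Studia Sci. Math. Hungar.} 1 (1966).
\bibitem{BG} C. Bhattacharjee and L. Goldstein. On strong embeddings by Stein's
method. \emph{Electron. J. Probab.} 21 (2016). arXiv:1505.03199.
\bibitem{Bor} I. S. Borisov. On the rate of convergence in the ``conditional''
invariance principle. \emph{Theory Probab. Appl.} 23 (1978).
\bibitem{BW} K. Bringmann and P. Wellnitz. On near-linear-time algorithms for dense
subset sum. \emph{Proc. SODA} (2021).
\bibitem{Cha} S. Chatterjee. A new approach to strong embeddings. \emph{Probab.
Theory Related Fields} 152 (2012). arXiv:0711.0501.
\bibitem{CR} M. Cs\"org\H{o} and P. R\'ev\'esz. \emph{Strong Approximations in
Probability and Statistics}. Academic Press, 1981.
\bibitem{DJ} L. Decreusefond and A. Jacquet. Rate of convergence of the conditioned
random walk towards the Brownian bridge. arXiv:2601.11162 (2026).
\bibitem{DW} E. Dimitrov and X. Wu. KMT coupling for random walk bridges.
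\emph{Probab. Theory Related Fields} 179 (2021). arXiv:1905.13691.
\bibitem{GM} Z. Galil and O. Margalit. An almost linear-time algorithm for the dense
subset-sum problem. \emph{SIAM J. Comput.} 20 (1991).
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial
sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32
(1975).
\bibitem{LTF} G. F. Lawler and J. A. Trujillo Ferreras. Random walk loop soup.
\emph{Trans. Amer. Math. Soc.} 359 (2007). arXiv:math/0409291.
\bibitem{Lig} T. M. Liggett. An invariance principle for conditioned sums of
independent random variables. \emph{J. Math. Mech.} 18 (1968).
\bibitem{Rio} E. Rio. Upper bounds for minimal distances in the central limit
theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009).
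\bibitem{Sak} A. I. Sakhanenko. Rate of convergence in the invariance principle for
variables with exponential moments that are not identically distributed (in
Russian). \emph{Trudy Inst. Mat. (Novosibirsk)} 3 (1984).
\bibitem{Zai} A. Yu. Zaitsev. Estimates of transport distance in the central limit
theorem. arXiv:2511.02033 (2025).
\end{thebibliography}

\end{document}
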